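# Nominal Adjoint Automata: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized $\mathsf L^*$ algorithm of Urbat and Schröder learns automata whose transition type is a left adjoint functor. Over nominal sets, their examples are built from transitions that read, allocate or deallocate a name. We ask which other types exist. A type has two growth functions: the number $b(n)$ of transitions leaving a location with $n$ registers, and the number $d(n)$ of names that one transition can see. We prove that either $b$ is a polynomial or $\limsup b(n)^{1/n}\ge 2$. In the first case, either $d(n)\le n+O(1)$ or $d(n)\ge 2n-O(1)$. The types below both gaps are exactly those generated from allocation and deallocation by composition and finite colimits, and both constants $2$ are optimal. We also determine which types satisfy the assumptions of the learning algorithm, exhibit continuum many of them, and characterize the finite sums of composites of the three known types.

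## 1 Introduction

Nominal automata accept languages over an infinite set $\mathbb A$ of names. Their states form an orbit-finite nominal set, and each orbit behaves like a control location with finitely many registers [2]. Several variants are in use, which differ in what a transition may do with a name. Urbat and Schröder [18] treat them uniformly. They take the transitions to be a map $FQ\to Q$ for an endofunctor $F$, and extend Angluin's $\mathsf L^*$ algorithm to the case where $F$ is a left adjoint. Their examples on the category $\mathbf{Nom}$ of nominal sets are sums of the functors
$$\mathbb A\times(-),\qquad \mathbb A*(-),\qquad [\mathbb A](-),$$
whose transitions read, allocate and deallocate a name. As they point out, the last of these does not come from an input alphabet. This suggests a question: *which other kinds of transitions are there, and what singles out these three?*

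Our answer is in terms of two quantities. A location with $n$ registers is the set of $n$-tuples of distinct names, and a transition map out of it is specified by one value for each orbit of its image under $F$. We call the number $b_F(n)$ of these orbits the *branching* of $F$. The largest number $d_F(n)$ of names in an element of that image is the *width* of $F$.

Our first contribution is a supply of further types, with a criterion for when the learning algorithm applies to them (Theorem 3.6). For instance, a transition may receive a linear order on the stored names, or a new name for every pair of stored names.

Our main result (Theorem 5.1) shows that every really new kind of transition is expensive. If a left adjoint $F$ on $\mathbf{Nom}$ satisfies
$$\limsup_n b_F(n)^{1/n}<2\qquad\text{and}\qquad\liminf_n d_F(n)/n<2,$$
then it is a finite colimit of composites of allocation and deallocation. The converse also holds. Its automata are therefore automata with allocating and deallocating transitions, subject to finitely many equations. The finite sums of such composites have an intrinsic characterization as well (Theorem 5.5).

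**Related work.** The adjunctions around name abstraction are treated by Menni [13] and Pitts [15]. Further adjoints arise from Clouston's generalized abstraction [6], from renaming sets [14], and from the substitution tensor of Lenke, Milius and Urbat [11]. Words and automata with deallocation are studied in [8, 16]. These works construct particular adjoints or automata; we know of no earlier classification. The description of left adjoints on a topos by cosheaves is standard [4].

Gaps between polynomial and exponential growth are known for hereditary classes of graphs [1], for hereditary classes in finite relational signatures [10], and for minions [9]. The orbits we count also form a hereditary class, but its signature is in general infinite, and the behaviour differs. The exponential rates in [10] are integers, whereas here every real rate $\ge2$ occurs. The alternating sums in our Lemma A.1 adapt the *cogs* of Bojańczyk, Klin and Moerman [3], and similar arguments are familiar for FI-modules [5, 17]. Example 4.4 adapts a standard non-split finite cover from model theory [7].

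## 2 Preliminaries

We assume basic category theory and refer to [15] for nominal sets.

**Nominal sets.** A *nominal set* is a set with an action of the finite permutations of $\mathbb A$ in which every element $x$ has a finite support. We write $\operatorname{supp}x$ for the least one, and $\operatorname{Fix}(S)$ for the group of permutations fixing $S$ pointwise. Equivariant maps do not enlarge supports. An assignment $x\mapsto x'$ extends equivariantly to the orbit of $x$ iff every permutation fixing $x$ fixes $x'$. A nominal set is *locally finite* if every finite set of names supports only finitely many of its elements; orbit-finite sets are locally finite. We write $\operatorname{orb}X$ for the set of orbits of $X$, with the trivial action.

For a finite set $S$, let $yS$ be the nominal set of injections $S\to\mathbb A$, and put $[n]=\{1,\dots,n\}$. Every orbit is the image of some $y[n]$ under a support-preserving equivariant map.

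**Sheaves.** Let $\mathbb I$ be the category of finite sets and injections. A functor $X\colon\mathbb I\to\mathbf{Set}$ is a *sheaf* if all $X(u)$ are injective and the following holds for $S\subseteq T$: if $x\in X(T)$ satisfies $X(u)x=X(v)x$ for all $u,v\colon T\to U$ agreeing on $S$, then $x$ comes from $X(S)$.

Putting $X(S)=\mathbf{Nom}(yS,X)$ gives an equivalence between nominal sets and sheaves ([12, Ch. III], [15, Ch. 6]). For $S\subseteq\mathbb A$, the set $X(S)$ consists of the elements supported by $S$. In particular, $\mathbf{Nom}$ is a Grothendieck topos, so its colimit-preserving endofunctors are left adjoints.

**Allocation and deallocation.** The separated product $X*Y$ consists of the pairs with disjoint supports. Put $\nu X=\mathbb A*X$ and $\partial X=[\mathbb A]X$. Then $\nu\dashv\partial$, and $\partial$ is itself a left adjoint. There are natural isomorphisms
$$\mathbb A\times X\cong\nu\partial X,\qquad \partial\nu X\cong X+\nu\partial X. \tag{2.1}$$
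The first sends $(a,x)$ to $(a,\langle a\rangle x)$. The second sends $\langle a\rangle(c,x)$ to $x$ if $a=c$, and to $(c,\langle a\rangle x)$ otherwise. Moreover $yK*yS\cong y(K+S)$, and hence
$$\nu^i\partial^k(yS)\cong\{(z,u): z\in y[i],\ \ u\colon S\to[k]+(\mathbb A\setminus\operatorname{im}z)\text{ injective}\}. \tag{2.2}$$

**Adjoint automata.** Let $F\dashv G$ be endofunctors on $\mathbf{Nom}$. An *$F$-automaton* is a nominal set $Q$ with equivariant maps $\delta\colon FQ\to Q$, $1\to Q$ and $Q\to2$. Its *language* is the induced map $\mu(1+F)\to Q\to2$ on the initial algebra. It is *reachable* if $\mu(1+F)\to Q$ is surjective. It is *minimal* if it is reachable and receives a unique homomorphism from every reachable automaton with the same language.

Every language has a minimal automaton [18, Sect. 3]. Suppose that $F$ preserves surjections, $1+F$ preserves injections and their pullbacks, and $2\times G$ preserves surjections. Then Generalized $\mathsf L^*$ returns the minimal automaton for every orbit-finite target [18, Sect. 4].

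## 3 Transition Types in Nominal Sets

**Definition 3.1 (Type).** A *type* is a left adjoint $F\colon\mathbf{Nom}\to\mathbf{Nom}$. Its *branching* and *width* are
$$b_F(n)=|\operatorname{orb}F(y[n])|,\qquad d_F(n)=\sup\{|\operatorname{supp}z|:z\in F(y[n])\},$$
with values in $\mathbb N\cup\{\infty\}$. It is *unbranched* if $b_F(n)=1$ for all $n$. It is a *quotient* of $F'$ if there is a natural transformation $F'\to F$ with surjective components.

**Definition 3.2 (Binding type).** A *binding type* is a finite sum of functors $\nu^i\partial^k$, up to isomorphism.

A transition of type $\nu^i\partial^k$ deallocates $k$ names and then allocates $i$. By (2.1), the binding types are exactly the finite sums of composites of the three functors in the Introduction. Throughout, the identity counts as the empty composite.

A type is determined by its values on the sets $yS$. For a functor $D\colon\mathbb I^{\mathrm{op}}\to\mathbf{Nom}$ we write $z|u$ for $D(u)(z)$, and $z|S$ if $u$ is the inclusion of $S$.

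**Definition 3.3 (Cosheaf).** The functor $D$ is a *cosheaf* if $\mathbf{Nom}(D-,Y)$ is a sheaf for every $Y$. Explicitly:

- **(C1)** All restriction maps $DT\to DS$ are surjective.
- **(C2)** Let $S\subseteq T$ and let $f\colon DT\to Y$ be equivariant. If $f(z|u)=f(z|v)$ for all $u,v\colon T\to U$ agreeing on $S$ and all $z\in DU$, then $f$ factors through $DT\to DS$.

**Proposition 3.4.** *The assignment $F\mapsto D=Fy$ is an equivalence between types and cosheaves, both with natural transformations as morphisms. The right adjoint of $F$ is given by $(GY)(S)=\mathbf{Nom}(DS,Y)$. A natural transformation between types is surjective iff it is surjective at every $yS$.*

**Definition 3.5 (Admissible type).** A type is *admissible* if its right adjoint preserves surjections.

The admissible types are precisely those satisfying the assumptions of Generalized $\mathsf L^*$. Indeed, every type preserves surjections. It also preserves injections and their pullbacks, because it preserves sums and two equivariant subsets split a nominal set into four summands.

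**Theorem 3.6.** *A type with cosheaf $D$ is admissible iff the following hold.*

- **(A1)** *Every $DS$ is orbit-finite.*
- **(A2)** *For every $m$ there is $T$ such that $|\operatorname{supp}z|\ge m$ for all $z\in DT$.*
- **(A3)** *For every $S$ there is $T\supseteq S$ such that, for all $z\in DT$, each permutation fixing $z$ fixes $\operatorname{supp}(z|S)$ pointwise.*

**Example 3.7.**

1. *Binders and alphabets.* Binding types are admissible by (2.2). If $Z$ is the set of two-element subsets of $\mathbb A$, then $Z\times(-)$ is not admissible, since (A3) fails for $S=\emptyset$.

2. *Ordering the registers.* Put $DS=\{\text{linear orders on }S\}\times yS$. This type is admissible, with $b(n)=n!$ and $d(n)=n$.

3. *Marking registers.* Fix natural numbers $c_1,c_2,\dots$. A *mark* on $S$ is either $\bot$ or a pair $(B,j)$ with $\emptyset\ne B\subseteq S$ and $j\in[c_{|B|}]$. Restriction to $S'$ keeps $(B,j)$ if $B\subseteq S'$ and yields $\bot$ otherwise. Put $DS=\{\text{marks on }S\}\times yS$. This type is admissible, with
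$$b(n)=1+\sum_{k\ge1}c_k\binom nk,\qquad d(n)=n.$$
Different sequences give different functions $b$, so there are continuum many non-isomorphic admissible types.

4. *Name constructors.* For a locally finite nominal set $N$, let $L_N$ be the type with $DS=y(N(S))$. A transition supplies one name for each element of $N$ that can be formed from the stored names. Thus $N=\mathbb A+1$ gives allocation, $N=\mathbb A+\mathbb A$ splits each name in two, and $N=\mathbb A+\mathbb A^2$ supplies an ideal hash value for each pair. The type $L_N$ is unbranched, and it is admissible iff $N$ is infinite.

## 4 Gaps in Branching and Width

We first reduce types of small branching to unbranched ones. Let $\operatorname{Cat}(m)=\frac1{m+1}\binom{2m}m$, so that $\operatorname{Cat}(m)^{1/2m}\to2$.

**Theorem 4.1.** *For a type $F$, the following are equivalent.*

1. *$b_F(2m)<\operatorname{Cat}(m)$ for all sufficiently large $m$.*
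2. *$b_F$ is a polynomial.*
3. *$F$ is a quotient of a finite sum of types $E\partial^k$ with $E$ unbranched.*

*If $F$ is admissible, the types $E$ in (3) can be chosen admissible.*

*Proof sketch.* Compatible choices of orbits form a space of *points*, which play the role of input letters. A point need not have finite support. A dimension count for functions on this space shows that, under (1), all points have supports of bounded size. A majority argument then identifies the orbits of $DS$ with the points supported by $S$. The orbits belonging to a single point form an unbranched type, and deallocating the support of the point maps this type to $F$. ∎

**Theorem 4.2.** *Let $E$ be an unbranched type and $Z=E1$.*

1. *Either $E\cong Z*(-)$, or $E\cong Z\times\operatorname{orb}(-)$, or $d_E(n)\ge2n$ for all sufficiently large $n$.*
2. *$E$ is admissible iff $E\cong L_N$ for an infinite, locally finite $N$.*

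*Proof sketch.* The names seen by a transition fall into blocks, each depending on a least set of registers. If the width is small, no block depends on two registers and each register accounts for at most one name. The cosheaf property then determines the symmetries of these names. In the admissible case all blocks are singletons, and they form $N$. ∎

Combining the two theorems gives the following.

**Corollary 4.3.** *An admissible type has polynomial branching iff it is a quotient of a finite sum of types $L_N\partial^k$.*

**Example 4.4.** Admissibility cannot be dropped here. Let an element of $DS$ assign to each two-element set $\{s,t\}\subseteq S$ a directed cycle of four names, labelled alternately $s$ and $t$, with all cycles disjoint. This is an unbranched type. It is not a quotient of any sum of types $L_N\partial^k$.

## 5 The Types Generated by Binders

**Theorem 5.1.** *For an endofunctor $F$ on $\mathbf{Nom}$, the following are equivalent.*

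1. *$F$ is obtained from $\nu$ and $\partial$ by composition and finite colimits.*
2. *$F$ is the coequalizer of two natural transformations between binding types.*
3. *$F$ is a type, $b_F$ is a polynomial, and $d_F(n)\le n+O(1)$.*
4. *$F$ is a type, $b_F(2m)<\operatorname{Cat}(m)$ for all sufficiently large $m$, and $2n-d_F(n)$ is not bounded above.*

*Proof sketch.* The main implication is (4) ⇒ (2). Theorems 4.1 and 4.2 give a surjection from a binding type onto $F$. Any two elements that it identifies belong to two points of bounded support. Up to renaming there are finitely many such pairs of points, and each pair needs at most two equations. ∎

**Remark 5.2.** Both constants $2$ are optimal, even among admissible types.

1. The type $L_{\mathbb A+\mathbb A}$ has $b(n)=1$ and $d(n)=2n$.
2. Marks with all $c_k=1$ give $b(n)=2^n$ and $d(n)=n$. More generally, $c_k=\lceil r^k\rceil$ with $r\ge1$ gives $b(n)^{1/n}\to1+r$. So there is no further gap among exponential rates.
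3. Let $c_k=1$ if $k$ is a power of $4$, and $c_k=0$ otherwise. At most one such $k$ lies in $(n/4,3n/4]$, so $b(2m)\le(1+o(1))\binom{2m}m$, although $b$ is not a polynomial. The Catalan bound is therefore optimal up to a factor $O(m)$.

**Example 5.3.** The type $Z\times(-)$ of Example 3.7(1) is the coequalizer of the identity and the swap on $y[2]\times(-)\cong\nu^2\partial^2$. Marks with $c_1=1$ and all other $c_k=0$ give the pushout of $\mathrm{Id}\leftarrow\nu\to\mathbb A\times(-)$. The type $\operatorname{orb}$ is the coequalizer of the two maps $\mathbb A\times\mathbb A\times X\to X$ sending $(a,c,x)$ to $x$ and to $(a\,c)x$.

**Corollary 5.4.** *Let $F$ be the coequalizer of $\alpha,\beta\colon W'\to W$, where $W$ and $W'$ are binding types. Then $F$-automata are the same as $W$-automata satisfying $\delta\alpha_Q=\delta\beta_Q$, and every minimal $F$-automaton is a minimal $W$-automaton.*

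Since $W$ is admissible, Generalized $\mathsf L^*$ recovers the minimal $F$-automaton of an orbit-finite target from a teacher for its $W$-language. This holds for every type in Theorem 5.1, admissible or not.

Finally, we characterize the binding types themselves. No assumption on the width is needed.

**Theorem 5.5.** *A type is a binding type iff it is admissible, preserves pullbacks, and has polynomial branching.*

## 6 Conclusions and Future Work

Allocation and deallocation generate, under composition and finite colimits, exactly the nominal transition types that avoid both exponential branching and doubling of the registers. Beyond these bounds there are continuum many admissible types.

We have not described the types of large branching beyond Proposition 3.4 and Theorem 3.6, nor removed the factor $O(m)$ in Remark 5.2(3). Our proofs rely on transpositions, so a classification for ordered names will need other methods.

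## A Appendix: Omitted Proofs and Details

### Proof of Proposition 3.4

If $F\dashv G$, then $\mathbf{Nom}(Fy-,Y)$ is the sheaf of $GY$, so $Fy$ is a cosheaf.

Conversely, let $D$ be a cosheaf. The functor $Y\mapsto\mathbf{Nom}(D-,Y)$ from $\mathbf{Nom}$ to $[\mathbb I,\mathbf{Set}]$ has a left adjoint, the colimit-preserving extension of $D$, which sends $\mathbb I(S,-)$ to $DS$. The former functor takes values in the full subcategory of sheaves, and $\mathbb I(S,-)$ is the sheaf of $yS$. Restricting the left adjoint therefore gives a type $F$ with $Fy\cong D$.

Natural transformations $F\to F'$ correspond to natural transformations $G'\to G$, and by the Yoneda lemma to natural transformations $D\to D'$. The last claim holds because every nominal set is a quotient of a sum of sets $yS$. ∎

### Proof of Theorem 3.6

By Proposition 3.4, admissibility is the following lifting property. For every surjection $e\colon Y'\to Y$ and every $f\colon DS\to Y$, there are $T\supseteq S$ and $g\colon DT\to Y'$ with $e(g(z))=f(z|S)$.

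*Necessity.* For (A2), lift $D\emptyset\to1$ along $y[m]\to1$.

For (A3), lift the identity of $DS$ along a surjection from a sum of sets $y[n]$. A permutation fixing $z$ fixes the tuple $g(z)$, whose entries include $\operatorname{supp}(z|S)$.

For (A1), suppose that $DS$ has distinct orbits $O_0,O_1,\dots$. By (C1), choose $w_n\in D(S+[n])$ with $w_n|S\in O_n$, and choose $m_n>|\operatorname{supp}w_n|$. Obtain $Y'\to DS$ by replacing each $O_n$ with $O_n\times y[m_n]$. A lifting $g$ of the identity is defined on some $D(S+[n])$. Then $g(w_n)$ has more names than $w_n$, which is impossible.

*Sufficiency.* Let $z_1,\dots,z_r$ represent the orbits of $DS$, and choose $x_i\in Y'$ with $e(x_i)=f(z_i)$. The property in (A2) passes to supersets. So there is $T_1\supseteq S$ such that all elements of $DT_1$ have at least $|\operatorname{supp}z_i\cup\operatorname{supp}x_i|$ names, for every $i$. Let $T\supseteq T_1$ be given by (A3) for $T_1$.

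Each orbit of $DT$ contains an element $z$ with $z|S=z_i$ for some $i$. Choose $\pi\in\operatorname{Fix}(\operatorname{supp}z_i)$ moving $\operatorname{supp}x_i$ into $\operatorname{supp}(z|T_1)$. Then $e(\pi x_i)=f(z_i)$, and every permutation fixing $z$ fixes $\pi x_i$. Hence $z\mapsto\pi x_i$ defines $g$ on this orbit. ∎

### Details for Example 3.7

In (2)–(4), condition (C1) is clear. For (C2), let $U$ consist of two copies of $T$ glued along $S$, with embeddings $u$ and $v$. Write $z\sim z''$ if $z=w|u$ and $z''=w|v$ for some $w\in DU$. A map $f$ as in (C2) identifies such pairs.

Given $z,z'\in DT$ with $z|S=z'|S$, choose $z''$ with the same restriction, all of whose other names are fresh for $z$ and $z'$. In (3), give $z''$ the mark of $z|S$. It suffices to show $z\sim z''$, since $z'\sim z''$ then follows by symmetry.

In (2) and (3), the two injections glue by freshness. In (2), linear orders on the two copies that agree on $S$ extend to $U$. In (3), place the mark of $z$ in the first copy. In (4), the two copies of $N(T)$ in $N(U)$ intersect in $N(S)$, since finite supports are closed under intersection. So $z$ and $z''$ glue to an injection on their union, which extends to $N(U)$.

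The claims about admissibility follow from Theorem 3.6.

### Proof of Theorem 4.1

Let $F\dashv G$ have cosheaf $D$, and put $PS=\operatorname{orb}DS$. A *point* $\sigma$ assigns to every injection $u\colon S\to\mathbb A$ with finite domain an orbit $\sigma(u)\in PS$, such that $\sigma(uv)=\sigma(u)|v$. Permutations act on the set $\Sigma$ of points by $(\pi\sigma)(u)=\sigma(\pi^{-1}u)$.

For finite $S\subseteq\mathbb A$, let $\sigma_S$ be the value of $\sigma$ at the inclusion. The map $\sigma\mapsto\sigma_S$ is onto $PS$: extend a given orbit, using (C1), along a chain of finite sets exhausting $\mathbb A$.

Give $\mathbb Q$ the trivial action and put $V=G\mathbb Q$, so that $V(S)=\mathbb Q^{PS}$. Thus $V$ is the vector space of functions $f\colon\Sigma\to\mathbb Q$ that depend only on $\sigma_S$ for some finite $S$, with the action $(\pi f)(\sigma)=f(\pi^{-1}\sigma)$. Proposition 3.4 gives
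$$S\text{ supports }f\in V\quad\Longleftrightarrow\quad f(\sigma)\text{ depends only on }\sigma_S. \tag{A.1}$$

The *degree* of a nonzero $f\in V$ is the largest $m$ such that $\prod_{i=1}^m(1-\tau_i)f\ne0$ for some pairwise disjoint transpositions $\tau_i$. It is finite, because the factors commute and so each $\tau_i$ must move a name of $\operatorname{supp}f$.

**Lemma A.1.** *If $V$ has an element of degree $m$, then $b_F(2m)\ge\operatorname{Cat}(m)$.*

*Proof.* Let $f$ have degree $m$, let $w=\prod_{i=1}^m(1-\tau_i)f\ne0$, and let $K$ be the set of the $2m$ names moved. Then $\tau_iw=-w$. By maximality, every transposition disjoint from $K$ fixes $w$, so $w\in V(K)$. As $w$ is a linear combination of translates of $f$, no translate of $w$ has degree above $m$.

Identify $K$ with $[2m]$. Call $J\subseteq K$ a *ballot set* if it consists of the larger elements of the pairs of some perfect matching of $K$. There are $\operatorname{Cat}(m)$ ballot sets. For each, fix such a matching $M_J$ and a translate $w_J\in V(K)$ of $w$ that is negated by the transposition of each pair of $M_J$. Choose distinct names $j'\notin K$ for $j\in K$, and put $\Delta_J=\prod_{j\in J}(1-(j\,j'))$.

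(a) *We have $\Delta_Jw_J\ne0$.* Suppose that $g\ne0$, that $(i\,j)g=-g$, and that $j'$ is fresh for $g$. If $(j\,j')g=g$, then $j$ is fresh for $g$. Hence $i$ is fresh for $(i\,j)g=-g$, and so $(i\,j)g=g$, a contradiction. Thus $(1-(j\,j'))g\ne0$. This element is still negated by the other pairs of the matching, and the other primed names are still fresh for it. So we can apply the factors of $\Delta_J$ one at a time.

(b) *If $\Delta_Iw_J\ne0$, then $I=J$ or $\sum I<\sum J$.* If $I$ misses a pair of $M_J$ with transposition $\tau$, then $(1-\tau)\Delta_Iw_J=2\Delta_Iw_J\ne0$, and $w_J$ has degree above $m$. So $I$ contains exactly one element of each pair, while $J$ contains the larger one.

Suppose that $\sum\lambda_Jw_J=0$ is a nontrivial relation. Choose $I$ with $\lambda_I\ne0$ and $\sum I$ maximal. Applying $\Delta_I$ gives $\lambda_I\Delta_Iw_I=0$ by (b), contradicting (a). So the $w_J$ are linearly independent in $\mathbb Q^{PK}$. ∎

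**Lemma A.2.** *If all degrees are at most $r$, then every point has a support of size at most $2r$.*

*Proof.* Fix $\sigma$. Call disjoint transpositions $\tau_1,\dots,\tau_m$, generating a group $\Gamma$, *free* if the $2^m$ points $\gamma\sigma$ with $\gamma\in\Gamma$ are distinct. In that case they already differ on some finite $T$. For the indicator function $f$ of $\{\rho:\rho_T=\sigma_T\}$, the function $\prod(1-\tau_i)f$ takes the value $1$ at $\sigma$. Hence $m\le r$.

Take a free family with $m$ maximal, and let $K$ be the set of names it moves. By maximality, $\tau\sigma\in\Gamma\sigma$ for every transposition $\tau\in\operatorname{Fix}(K)$. These transpositions generate $\operatorname{Fix}(K)$, which commutes with $\Gamma$. So the equation $\pi\sigma=\gamma(\pi)\sigma$ defines a homomorphism $\gamma\colon\operatorname{Fix}(K)\to\Gamma$.

Since $\Gamma$ is abelian and any two transpositions $\tau,\tau'\in\operatorname{Fix}(K)$ are conjugate, we get $\tau\sigma=\tau'\sigma$. Given $u$, choose $\tau'$ disjoint from $\operatorname{im}u$. Then $(\tau\sigma)(u)=(\tau'\sigma)(u)=\sigma(u)$. Thus $K$ supports $\sigma$. ∎

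In the next two lemmas, we assume that every point has a support of size at most $k$. In particular, $\Sigma$ is a nominal set.

**Lemma A.3.** *For finite $S\subseteq\mathbb A$, the map $\Sigma(S)\to PS$, $\sigma\mapsto\sigma_S$, is bijective. If $\sigma\in\Sigma(S)$ and $\rho\in\Sigma$ satisfy $\rho_S=\sigma_S$, then $\rho_T=\sigma_T$ whenever $T\cap\operatorname{supp}\rho\subseteq S$.*

*Proof.* For a point $\rho$ and an injection $u$, call $\pi\in\operatorname{Fix}(S)$ *good* if $\operatorname{im}(\pi u)\cap\operatorname{supp}\rho\subseteq S$. Put $\rho^S(u)=\rho(\pi u)$ for a good $\pi$. For two good choices, the injections $\pi u$ differ by a permutation fixing $S\cup\operatorname{supp}\rho$, so this is well defined.

It follows directly that $\rho^S$ is a point supported by $S$, and that $(\theta\rho)^S=\rho^S$ for $\theta\in\operatorname{Fix}(S)$. Taking $\pi=\mathrm{id}$ shows that $(\rho^S)_T=\rho_T$ whenever $T\cap\operatorname{supp}\rho\subseteq S$. In particular, $(\rho^S)_S=\rho_S$, which gives surjectivity. Also $\sigma^S=\sigma$ for $\sigma\in\Sigma(S)$.

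Both remaining claims follow once we show that $\rho^S$ depends only on $\rho_S$. Fix $u$, and choose $\pi_1,\dots,\pi_{2k+1}\in\operatorname{Fix}(S)$ such that the sets $\operatorname{im}(\pi_iu)\setminus S$ are pairwise disjoint. For every $\rho$, at least $k+1$ of the $\pi_i$ are good. So $\rho^S(u)$ is the majority value among the $\rho(\pi_iu)$.

Consequently, for each orbit $O$, the indicator function of $\{\rho:\rho^S(u)=O\}$ belongs to $V$. It is invariant under $\operatorname{Fix}(S)$, so by (A.1) it depends only on $\rho_S$. ∎

For finite $K\subseteq\mathbb A$ and $\sigma\in\Sigma(K)$, let $D_{\sigma,K}(S)\subseteq D(K+S)$ be the orbit $\sigma(u)$, where $u\colon K+S\to\mathbb A$ is any injection extending the inclusion of $K$. The choice of $u$ is immaterial because $K$ supports $\sigma$. This defines a subfunctor of $D(K+-)$.

**Lemma A.4.** *$D_{\sigma,K}$ is a cosheaf.*

*Proof.* Equivariant maps between single orbits are surjective, which gives (C1).

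For (C2), regard $S$ as a subset of $\mathbb A\setminus K$, and replace $K$ by $K\cup S$ and $T$ by $T\setminus S$. We may thus assume $S=\emptyset$. So let $f\colon D_{\sigma,K}(T)\to Y$ satisfy $f(z|K+u)=f(z|K+v)$ for all injections $u,v\colon T\to U$ and all $z\in D_{\sigma,K}(U)$.

For $z\in D(K+U)$, call $B\subseteq U$ a *defect set* if $|B|\le k$ and the restriction of $z$ to $K+(U\setminus B)$ lies in $D_{\sigma,K}(U\setminus B)$. Every $z$ with $z|K\in\sigma_K$ has a defect set. Indeed, embed $U$ in $\mathbb A\setminus K$ and extend the orbit of $z$ to a point $\rho$. Then $B=U\cap\operatorname{supp}\rho$ works by Lemma A.3.

For $|U|\ge|T|+2k$, define $g_U\colon D(K+U)\to Y+1$ as follows. If $z|K\notin\sigma_K$, let $g_U(z)$ be the extra element. Otherwise put $g_U(z)=f(z|K+u)$, where $u\colon T\to U$ is an injection avoiding a defect set. For a fixed defect set, the value is independent of $u$ by the assumption on $f$. It is independent of the defect set because some $u$ avoids any two of them. Defect sets depend only on the orbit of $z$, so $g_U$ is equivariant.

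Fix $T'\supseteq T$ of size $|T|+2k$. If $v\colon T'\to U$ is an injection and $B$ is a defect set for $z$, then $v^{-1}B$ is a defect set for $z|K+v$. Hence $g_{T'}(z|K+v)=g_U(z)$ for every $v$. By (C2) for $D$, the map $g_{T'}$ factors through $DK$.

On $D_{\sigma,K}(T')$ we have $g_{T'}(z)=f(z|K+T)$. Since this orbit maps onto $D_{\sigma,K}(T)$, the value of $f$ depends only on the restriction to $K$. ∎

We call the corresponding unbranched type $F_{\sigma,K}$ a *component* of $F$. Write $\nu^K=yK*(-)\cong\nu^{|K|}$, and let $\partial^K\cong\partial^{|K|}$ be its right adjoint, with unit $\eta$ and counit $\varepsilon$. The inclusion of cosheaves gives a natural transformation $F_{\sigma,K}\to F\nu^K$.

Every $\alpha\colon H\to F\nu^K$ has a *mate* $\alpha^\flat=F\varepsilon\circ\alpha\partial^K\colon H\partial^K\to F$. Mates are compatible with natural transformations out of $F$, and the triangle identity gives
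$$\alpha=\alpha^\flat\nu^K\circ H\eta. \tag{A.2}$$

*Proof of Theorem 4.1.* Assume (1). By (C1), $b_F$ is monotone and hence finite. Lemma A.1 bounds the degrees, so by Lemma A.2 all points have supports of size at most some $k$. Lemma A.3 gives
$$b_F(n)=\sum_{j\le k}a_j\binom nj,$$
where $a_j\le b_F(j)$ counts the points whose least support is a given $j$-element set. This proves (2).

Fix a set $A_0$ of $k$ names. There are finitely many pairs $(\sigma,K)$ with $K\subseteq A_0$ and $\sigma\in\Sigma(K)$. Their mates combine to a natural transformation
$$\coprod_{(\sigma,K)}F_{\sigma,K}\,\partial^K\to F.$$
By (A.2), its image contains the orbit $\sigma_S$ for each such pair and each finite $S\supseteq K$. By Lemma A.3, every orbit of every $DS$ has this form after renaming $S$. This proves (3). Components inherit (A1)–(A3) from $D$, so they are admissible if $F$ is.

Clearly (2) implies (1). By (2.2), $\partial^k y[n]$ is a sum of at most $(n+1)^k$ sets of the form $yS$. Hence $E\partial^k$ has branching at most $(n+1)^k$ for unbranched $E$, and (3) implies (1). ∎

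### Proof of Theorem 4.2

Let $E\dashv G$ have cosheaf $D$. By (C1), we can choose elements $z_S\in DS$ for all finite $S\subseteq\mathbb A$, with $z_T|S=z_S$ for $S\subseteq T$. Put $C_S=\operatorname{supp}z_S$.

For each $Y$, define $\operatorname{ev}\colon GY\to Y$ by sending $f\colon DS\to Y$ to $f(z_S)$. This map need not be equivariant. It is injective because every $DS$ is a single orbit.

**Lemma A.5.** *Let $Y$ be locally finite and $f\in GY$. Then $S$ supports $f$ iff $C_S$ supports $\operatorname{ev}f$.*

*Proof.* The forward direction is clear. For the converse, write $f\colon DT\to Y$ with $T\supseteq S$. Since $DT$ is a single orbit, the hypothesis says that $\operatorname{supp}f(z)\subseteq\operatorname{supp}(z|S)$ for all $z\in DT$. This condition is preserved when $f$ is replaced by $\pi f$ with $\pi\in\operatorname{Fix}(S)$. So $\operatorname{ev}$ embeds the $\operatorname{Fix}(S)$-orbit of $f$ in the finite set $Y(C_S)$. A name of $\operatorname{supp}f$ outside $S$ would make that orbit infinite. ∎

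*Proof of (1).* Let $\mathcal P\mathbb A$ be the nominal set of finite sets of names. Pointwise intersection and difference are equivariant operations on $G(\mathcal P\mathbb A)$, and $\operatorname{ev}$ preserves them. The cardinality $|\operatorname{ev}f|$ is invariant under permutations.

Call the minimal nonempty elements of $G(\mathcal P\mathbb A)$ *blocks*. The set $C_S$ is the value under $\operatorname{ev}$ of the map $\operatorname{supp}\colon DS\to\mathcal P\mathbb A$. It is therefore the disjoint union of those sets $\operatorname{ev}\beta$, for blocks $\beta$, that it contains. By Lemma A.5, these are exactly the blocks supported by $S$. Hence
$$d_E(n)=\sum_je_j\binom nj,$$
where $e_j$ is the total size of the blocks whose least support is a given $j$-element set. If $e_1\ge2$, or if $e_j>0$ for some $j\ge2$, then $d_E(n)\ge2n$ for large $n$.

Otherwise there are two cases.

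- If $e_1=0$, put $\varphi_S(z)=z|\emptyset\in Z$.
- If $e_1=1$, then for $z\in DS$ and $s\in S$ the element $z|\{s\}$ has exactly one name $c_z(s)$ outside $\operatorname{supp}(z|\emptyset)$. By the block decomposition, these names are distinct and make up the rest of $\operatorname{supp}z$. Put $\varphi_S(z)=(z|\emptyset,c_z)\in Z*yS$.

In both cases $\varphi_S$ is equivariant, natural in $S$ and support-preserving. It is surjective because its codomain is a single orbit. These codomains form the cosheaves of $Z\times\operatorname{orb}(-)$ and $Z*(-)$, respectively. So it remains to prove injectivity, that is, that a permutation $\pi$ fixing $\varphi_S(z_S)$ fixes $z_S$.

Every permutation fixing $\varphi_S(z_S)$ preserves $C_\emptyset$ and fixes $C_S\setminus C_\emptyset$ pointwise. Let $H$ be the group induced on $C_\emptyset$ by the stabilizer of $z_S$. Let $Y=y(C_\emptyset)/H$, where $H$ acts by precomposition, and let $\iota\in Y$ be the class of the inclusion.

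The assignment $z_S\mapsto\iota$ extends to an equivariant map $f\colon DS\to Y$. Since $C_\emptyset$ supports $\iota$, Lemma A.5 shows that $f$ factors through $D\emptyset$. As $\pi$ fixes $z_\emptyset$, it fixes $\iota$. So $\pi$ agrees on $C_\emptyset$ with some $\theta$ fixing $z_S$. Then $\pi$ and $\theta$ agree on all of $C_S$, and $\pi z_S=z_S$.

*Proof of (2).* One direction is Example 3.7(4). For the other, let $E$ be admissible and put $N=G\mathbb A$. Given $S$, choose $T$ by (A3). For each $c\in C_S$, the assignment $z_T\mapsto c$ extends to an equivariant map $DT\to\mathbb A$. By Lemma A.5, $\operatorname{ev}$ therefore restricts to a bijection $N(S)\to C_S$. So $N$ is locally finite, and it is infinite by (A2).

Send $z\in DS$ to the function $f\mapsto f(z)$ on $N(S)$. For $z=z_S$ this function enumerates $\operatorname{supp}z$ bijectively, and hence it does so for every $z$. We obtain a natural equivariant map $DS\to y(N(S))$. It is a map between single orbits, and a permutation fixing the image of $z$ fixes $z$. So it is bijective. ∎

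### Details for Example 4.4

The cosheaf property is verified as in Example 3.7, by adding fresh cycles for the new pairs in $U$. Let $F$ be the corresponding type.

If $F$ were a quotient as stated, there would be a natural transformation $L_N\partial^K\to F$, and hence one $L_N\to F\nu^K$. This gives natural equivariant maps $\alpha_S\colon y(N(S))\to D(K+S)$.

Take $S=\{s,t\}$, its transposition $\tau$, and $g\in y(N(S))$. Let $\pi$ be the permutation that satisfies $\pi g=g\circ N(\tau)$ and is the identity outside $\operatorname{im}g$. Then $\pi^2=\mathrm{id}$ and $\pi\,\alpha_S(g)=\alpha_S(g)|K+\tau$. So $\pi$ preserves the directed cycle at $\{s,t\}$ and exchanges its labels. It therefore rotates that cycle by an odd number of steps, contradicting $\pi^2=\mathrm{id}$.

### Proof of Theorem 5.1

The implications (2) ⇒ (1) and (3) ⇒ (4) are clear.

**(1) ⇒ (3).** Let $\mathcal Q$ be the class of types that are quotients of binding types. It contains $\nu$, $\partial$ and the identity, and it is closed under composition by (2.1). A finite colimit of types preserves colimits and is a quotient of their sum, so $\mathcal Q$ is also closed under finite colimits. By (2.2), members of $\mathcal Q$ have polynomially bounded branching and width at most $n+O(1)$. Now apply Theorem 4.1.

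**(4) ⇒ (2).** For orbit-finite $Z$, the type $Z*(-)$ lies in $\mathcal Q$: cover each orbit by some $y[i]$, preserving supports. Its quotient $Z\times\operatorname{orb}(-)$ lies in $\mathcal Q$ as well.

A component $F_{\sigma,K}$ has width at most $d_F(n+|K|)$. Since $2n-d_F(n)$ is not bounded above, the third case of Theorem 4.2(1) cannot occur for it. So all components lie in $\mathcal Q$, and the proof of Theorem 4.1 gives a surjection $p\colon W\to F$ from a binding type.

*The map $p$ on components.* Let $k$ bound the support sizes of the points of $W$. By (2.2), all elements of $W(y[n])$ have between $n-O(1)$ and $n+O(1)$ names. So by Theorem 4.2(1), every component of $W$ has the form $Z*(-)$.

The map $p$ sends points of $W$ equivariantly to points of $F$, and restricts to natural transformations
$$Z*(-)\cong W_{\rho,K}\to F_{p\rho,K}.$$
Let $h\colon Z\to Z''$ be the value of this transformation at $1$. If the codomain is $Z''\times\operatorname{orb}(-)$, naturality shows that the map at $yS$ is $(z,u)\mapsto h(z)$.

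If the codomain is $Z''*(-)$, the map is $(z,u)\mapsto(h(z),u)$. Indeed, by naturality its second coordinate is $s\mapsto t(z,u(s))$ for an equivariant $t\colon Z*\mathbb A\to\mathbb A$. If $t(z,a)\ne a$, then $t(z,a)\in\operatorname{supp}z$, so by equivariance it does not depend on $a$. This contradicts the injectivity of the second coordinate when $|S|=2$.

*The equations.* Fix a set $A_0$ of $2k$ names. Consider the finitely many triples $(K,\rho,\rho')$ where $K\subseteq A_0$ and $\rho,\rho'$ are points of $W$ supported by $K$ with $p\rho=p\rho'$. Write their components as $Z*(-)$ and $Z'*(-)$, with maps $h$ and $h'$ into $Z''$. For each triple, form the following pairs of natural transformations into $W\nu^K$.

- **(R1)** The two maps on $(Z\times_{Z''}Z')*(-)$ induced by the projections.
- **(R2)** If $F_{p\rho,K}\cong Z''\times\operatorname{orb}(-)$, the two maps on $Z*(\mathbb A\times\mathbb A\times(-))$ sending $(z,(a,c,x))$ to $(z,x)$ and to $(z,(a\,c)x)$.

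By the description of $p$ above, $p\nu^K$ coequalizes each pair. So $p$ coequalizes their mates. The domains of the mates lie in $\mathcal Q$. Taking their sum and precomposing with a surjection from a binding type $W'$ gives a pair $W'\rightrightarrows W$.

Let $q\colon W\to F'$ be its coequalizer. Then $F'$ is a type, and $p$ factors as $p'q$. By (A.2), $q\nu^K$ coequalizes all pairs (R1) and (R2).

*Completeness of the equations.* By Proposition 3.4, it suffices to show that $p(w)=p(w')$ implies $q(w)=q(w')$ for $w,w'\in W(yS)$, where $S\subseteq\mathbb A$.

By Lemma A.3, the orbits of $w$ and $w'$ are $\rho_S$ and $\rho'_S$ for points $\rho,\rho'$ supported by $S$. The same lemma for $F$ gives $p\rho=p\rho'$. After renaming $S$, the set $K=\operatorname{supp}\rho\cup\operatorname{supp}\rho'$ lies in $A_0$. Then
$$w=(z,u)\in Z*y(S\setminus K),\qquad w'=(z',u')\in Z'*y(S\setminus K),\qquad h(z)=h'(z').$$

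If $F_{p\rho,K}\cong Z''*(-)$, then $u=u'$, and (R1) identifies $w$ with $w'$.

Otherwise choose $u''\in y(S\setminus K)$ fresh for $z$ and $z'$. A sequence of transpositions fresh for $z$ moves $u$ to $u''$, so (R2) identifies $(z,u)$ with $(z,u'')$. Likewise, (R2) for the triple $(K,\rho',\rho)$ identifies $(z',u')$ with $(z',u'')$. Finally, (R1) identifies $(z,u'')$ with $(z',u'')$. ∎

### Proof of Corollary 5.4

The first claim is the universal property of the coequalizer $p_Q\colon WQ\to FQ$.

Let $Q$ be a minimal $F$-automaton. Since $p$ is surjective, an equivariant subset of $Q$ closed under $W$-transitions is closed under $F$-transitions. So $Q$ is reachable as a $W$-automaton, and there is a surjective homomorphism $h\colon Q\to Q'$ onto a minimal $W$-automaton.

As $W'h$ is surjective, $Q'$ satisfies the equation and is an $F$-automaton. As $p_Q$ is surjective, $h$ is an $F$-homomorphism. Thus $Q'$ is a reachable $F$-automaton with the language of $Q$. Minimality of $Q$ gives $h'\colon Q'\to Q$ with $h'h=\mathrm{id}$. So $h$ is an isomorphism. ∎

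### Proof of Theorem 5.5

Binding types are admissible and have polynomial branching. They preserve pullbacks because $\nu$ and $\partial$ do, and this property passes to composites and sums.

Conversely, let $F$ have the three properties, and let $D$ be its cosheaf. Put $Z=F1$ and $M=F\mathbb A$; both are orbit-finite. Let $M_z$ be the fibre of $M\to Z$ over $z$.

Preservation of pullbacks identifies $F(\mathbb A^S)$ with the set of pairs $(z,u)$ with $u\colon S\to M_z$. The set $yS$ is the complement of the diagonals in $\mathbb A^S$, and $F$ preserves images, finite unions and complements. Hence, naturally in $S$,
$$DS\cong\{(z,u):z\in Z,\ \ u\colon S\to M_z\text{ injective}\}. \tag{A.3}$$
By (C1), each $M_z$ is infinite.

Fix $z$ and put $C=\operatorname{supp}z$. The support of each element of $M_z$ contains $C$. Call the element *constant* if its support equals $C$. There are finitely many constants, say $k$, so $M_z$ also has non-constant elements.

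*No two distinct elements of $M_z$ share a name outside $C$.* Suppose that $x$ and $x'$ do. Take $n$ translates of the pair $(x,x')$ under $\operatorname{Fix}(C)$ whose names outside $C$ are pairwise disjoint. Let $|S|=2n$. For $(z,u)\in DS$, join distinct $s,t\in S$ if $u(s)$ and $u(t)$ share a name outside $\operatorname{supp}z$. This graph depends only on the orbit of $(z,u)$, and the chosen translates realize every perfect matching of $S$. So $b_F(2n)\ge1\cdot3\cdots(2n-1)$ for all $n$, contradicting polynomial branching.

A non-constant $x$ therefore has exactly one name outside $C$. Indeed, if it had two such names $a$ and $c$, then $x$ and $(c\,c')x$, for fresh $c'$, would be distinct and share $a$. Applying transpositions, we see that every name outside $C$ occurs in exactly one element of $M_z$. This identifies the non-constant part of $M_z$ with $\mathbb A\setminus C$, equivariantly in $z$.

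Now take $T$ from (A3) for $S=\emptyset$, and an injection $u\colon T\to\mathbb A\setminus C\subseteq M_z$. Suppose that $\pi$ fixes $z$. The permutation that agrees with $\pi$ on $C$ and is the identity elsewhere fixes $(z,u)$. So $\pi$ fixes $C$ pointwise. Hence the orbit of $z$ is isomorphic to $y[i]$ with $i=|C|$, and the constants above this orbit form a copy of $y[i]\times[k]$.

Comparing (A.3) with (2.2), the part of $D$ above this orbit is the cosheaf of $\nu^i\partial^k$. Summing over the finitely many orbits of $Z$ shows that $F$ is a binding type. ∎
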